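# Escaping Saddle Points Faster Costs Memory: A Memory–Query Tradeoff for Gradient-Free Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient-free methods find an $\epsilon$-approximate second-order stationary point in dimension $d$ with $\tilde O(d\epsilon^{-7/4})$ function values, and they store only a few vectors. The known methods with a better dependence on $\epsilon$ store a $d\times d$ matrix. We prove that faster methods need more memory. Every randomized algorithm that keeps $S$ bits between queries, where $d\le S\le d^2/\mathrm{polylog}$, needs
$$\tilde\Omega\Big(\min\big\{d\,\epsilon^{-7/4},\ d^{8/3}S^{-2/3}\epsilon^{-3/2}\big\}\Big)$$
exact function values, even to find a first-order stationary point. Queries and computation are unrestricted. The accelerated rate is therefore optimal under nearly linear memory down to $\epsilon=d^{-4}$, and improving it to $d^{4/3}\epsilon^{-3/2}$ requires nearly quadratic memory. The same bound divided by $d$ holds for gradient queries.

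## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is non-convex, has Lipschitz gradient and Hessian, and can be accessed only through its values. The target is an $\epsilon$-approximate first-order or second-order stationary point (FOSP or SOSP, see Definition 2). Gradient-free methods are used when derivatives are unavailable, and also when they take too much memory to compute (Malladi et al., 2023). Both queries and memory are therefore relevant resources.

Vlatakis-Gkaragkounis et al. (2019) found an SOSP with $\tilde O(d\epsilon^{-2})$ function values. Zhang & Gu (2023) reduced this to $\tilde O(d\epsilon^{-7/4})$, building on the accelerated method of Jin et al. (2018). Their algorithms keep a constant number of vectors. For small $\epsilon$, an FOSP can be found faster by storing and reusing a Hessian estimate. Doikov & Grapiglia (2023) obtained the leading term $d^{3/2}\epsilon^{-3/2}$ in this way. Adil et al. (2025) need only $\tilde O(d^{1/3}\epsilon^{-3/2}+d)$ gradients, which beats acceleration once $\epsilon\ll d^{-4/3}$.

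Without a memory constraint, $\Omega(\epsilon^{-7/4})$ gradients are necessary in high dimension (Zhou, 2026; Zhang et al., 2026). Wu et al. (2026) showed that the factor $d^{1/3}$ is optimal when the gradient Lipschitz constant is unrestricted. Dorn et al. (2026) determined the number of exact values needed for convex quadratics. Memory–query tradeoffs were proposed by Woodworth & Srebro (2019) and established for nonsmooth convex problems (Marsden et al., 2022; Chen & Peng, 2023; Menart et al., 2026). None of these results decides whether a gradient-free method with little memory can beat $d\epsilon^{-7/4}$.

**Table 1:** Function queries for problem (1), with unit smoothness constants and initial gap. Additive $d^2$ terms are omitted.

| Reference | Target | Memory | Function queries |
|---|---|---|---|
| Zhang & Gu (2023) | SOSP | $O(1)$ vectors | $\tilde O(d\epsilon^{-7/4})$ |
| Doikov & Grapiglia (2023) | FOSP | a matrix | $O(d^{3/2}\epsilon^{-3/2})$ |
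| Adil et al. (2025) | FOSP | a matrix | $\tilde O(d^{4/3}\epsilon^{-3/2})$ ∗ |
| Zhang et al. (2026) | FOSP | unrestricted | $\Omega(\epsilon^{-7/4})$ ∗∗ |
| **Theorem 1** | FOSP, SOSP | $S$ bits | $\tilde\Omega(\min\{d\epsilon^{-7/4},\,d^{8/3}S^{-2/3}\epsilon^{-3/2}\})$ |

∗ counting $d$ values per gradient; ∗∗ in sufficiently high dimension.

**Contributions**

- We prove a memory–query tradeoff for all randomized gradient-free algorithms, from linear to nearly quadratic memory (Theorem 1). It is tight up to logarithms whenever $S\le d^{5/2}\epsilon^{3/8}$. It extends to gradient queries (Theorem 2).
- We reduce nearly $d^2$ exact values of a masked quadratic to fewer than $d$ matrix–vector products and one noisy copy of the matrix (Lemma 2).
- We construct two layers of hardness whose costs multiply. The first resists arbitrary stored information (Lemma 3). The second is renewed before the algorithm can read it (Lemma 4).

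Our closest technical antecedent is Wu et al. (2026). From them we take the near-square Wishart matrix with rescaled marked coordinates, the polynomial targets, and the forking of runs. They also use a hierarchy of registers. Enumerating memory states goes back to Borodin & Cook (1982), and deferred Gaussian conditioning is used by Braverman et al. (2020).

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Put
$$\mathrm{tail}_s(A)=\Big(\sum_{j>s}\sigma_j(A)^2\Big)^{1/2},\qquad \mathcal D_\tau(A)=\sum_j\log^+\frac{\tau}{\sigma_j(A)}.$$
At most $\mathcal D_\tau(A)$ singular values of $A$ lie below $\tau/e$. The orthogonal projector onto $\mathcal V$ is $P_{\mathcal V}$. A *GOE matrix* is a symmetric Gaussian matrix $Z$ with $\langle Z,A\rangle\sim N(0,2\|A\|_F^2/n)$ for symmetric $A$, where $n$ is fixed below. The letters $c,C$ denote positive absolute constants. All selections are made by fixed measurable rules.

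### 2.2 Definitions

**Definition 1.** The class $\mathcal F$ consists of all $f:\mathbb R^d\to\mathbb R$ with $\ell$-Lipschitz gradient, $\rho$-Lipschitz Hessian, $f(0)\le0$ and $\inf f\ge-\Delta$.

**Definition 2.** A point $x$ is an $\epsilon$-FOSP if $\|\nabla f(x)\|\le\epsilon$. It is an $\epsilon$-SOSP if also $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$.

**Definition 3.** An *$S$-bit algorithm* has a read-only random seed and a state in $\{0,1\}^S$, initially zero. Each query, and the output, is a Borel function of the seed, the step number and the state. The next state is a Borel function of these and the exact oracle answer. The algorithm *finds* an FOSP or SOSP if it outputs one with probability at least $2/3$ for every $f\in\mathcal F$.

### 2.3 Parameters

Let
$$\kappa=\frac{\ell}{\sqrt{\rho\epsilon}}\ge1,\qquad \mathscr N=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\ge1,\qquad \Lambda=2+\log(d\kappa\mathscr N).$$
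For the lower bounds we assume, for a large absolute constant $C_0$, that
$$S\ge d,\qquad \min\{\kappa,\ \mathscr N/\kappa,\ d^2/S\}\ge\Lambda^{C_0}.\tag{2}$$
Increasing $C_0$ makes $\Lambda$ as large as needed. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $\Lambda\to\infty$. Set
$$n=16\lfloor d/64\rfloor,\quad b=8\lfloor n\Lambda^{-8}/8\rfloor,\quad g=\lceil n\Lambda^{-10}\rceil,\quad T=\lfloor n^2\Lambda^{-15}\rfloor,$$
$$\zeta=\Lambda^{-3},\quad\delta=\Lambda^{-5},\quad\omega=\Lambda^{-8},\quad\nu=e^{-2\Lambda},\quad\mu=1/100.$$
Let $K$ be the largest power of two not exceeding $\min\{\Lambda^{20}(S/d)^{2/3},\Lambda^{-60}\kappa\}$, and put
$$k=\Big\lceil\frac{\Lambda^9n}{\sqrt K}\Big\rceil,\quad\eta=\frac kn,\quad r=\Big\lceil\Lambda^{12}\Big(\frac Sn+n\sqrt{\frac K\kappa}+K^{3/2}\Big)\Big\rceil,\quad m=K\Big\lceil\frac{\Lambda^{14}\eta r}K\Big\rceil.$$
Substitution, in each of the two cases for $K$, gives
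$$\eta\le\frac2\Lambda,\quad r\le\frac n{\Lambda^{17}},\quad m\le\frac{2k}{\Lambda^3},\quad m\le\Lambda^{56}\Big(\frac d{\sqrt\kappa}+\Big(\frac Sd\Big)^{2/3}\Big)\le\frac n{\Lambda^{20}}.\tag{3}$$

### 2.4 A Gaussian Mixture

We need a random matrix that stays Gaussian after a noisy observation of its Gram matrix. Let $D$ be diagonal with entries in $(0,1]$. For symmetric $Y\in\mathbb R^{n\times n}$, obtain $[Y]$ by clipping its eigenvalues to $[0,8\mu]$. Let $\mathbb Q$ be the law of $(G,Y)$ with density proportional to
$$\exp\Big(-\frac n2\|G\|_F^2+\frac n2\langle[Y],G^\top DG\rangle-\frac n{4\mu^2}\|Y-4\mu I\|_F^2\Big).$$
Given $Y$, the rows of $G$ are independent, and a row with weight $\lambda$ in $D$ has law $N(0,(I-\lambda[Y])^{-1}/n)$. Denote the marginal law of $G$ by $\mathcal G(D)$. It is invariant under rotations of $\mathbb R^n$.

**Lemma 1.** *Let $\mathbb P$ be the law under which $G\sim\mathcal G(D)$ and $Y=4\mu I+\mu^2(G^\top DG+Z/\mu)$, with $Z$ an independent GOE matrix. Every event $\mathcal E\subseteq\{\|G\|\le3\}$, possibly involving further independent randomness, satisfies $\mathbb P(\mathcal E)\le2\,\mathbb Q(\mathcal E)^{1/2}$.*

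## 3 Hard Instance and Main Results

### 3.1 From Function Values to Matrix–Vector Products

Take levels $\lambda_0=K/\kappa$ and $\lambda_1=\Lambda^6\lambda_0<\lambda_2<\cdots$ ending at $1$, with $\lambda_{j+1}/\lambda_j\le1+\Lambda^{-6}$ for $j\ge1$. At most $2\Lambda^7$ levels suffice. Let $D$ contain each level $b$ times, so that its size is $p\le2n/\Lambda$.

Let $N\in[K,e^\Lambda]$ be a power of two, chosen later. Draw independently:

- a *persistent* matrix $G_0\sim\mathcal G(D)$, and put $A_0=G_0^\top DG_0$;
- *fresh* matrices $G_i\sim\mathcal G(I_{n-p-k})$ for $1\le i\le N/K$, and put $A_i=G_i^\top G_i$;
- a matrix $R\in\mathbb R^{2n\times n}$ whose first $m$ rows are zero and whose other entries are independent $N(0,1/n)$;
- GOE matrices $Z_i$ and $Z_i'$ of sizes $n$ and $2n$, for $i\ge0$.

Let the columns of $U$ be an orthonormal basis of $\ker R^\top$ that starts with $e_1,\dots,e_m$. With $\Psi=\mathrm{diag}(\sqrt\eta I_m,I_{n-m})$ and $J=\Psi U^\top$, define
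$$M_i=\zeta J^\top A_iJ+R(3I+Z_i)R^\top+\nu(3I+Z_i').\tag{4}$$
A *player* is a deterministic adaptive strategy that makes at most $T$ *calls* $(i,x)\mapsto x^\top M_ix$.

**Lemma 2 (Simulation).** *To every run of a player one can attach subspaces $\mathcal V_1\subseteq\mathcal V_2\subseteq\dots\subseteq\mathbb R^n$, where $\mathcal V_t$ is determined by $R$ and the first $t$ called vectors. Let $\mathcal V$ be the last of them. They have the following properties.*

*(a) Every called $x$ satisfies $\mathrm{dist}(Jx,\mathcal V)^2\le C\Lambda(\|R^\top x\|^2+\nu\|x\|^2)$.*

*(b) For any fixed family of at most $e^T$ players, w.h.p. all of them have $\dim\mathcal V\le b/4$.*

*(c) Fix $i$, $R$, $A_i$ and all $M_j$ with $j\ne i$. A simulator can produce answers with exactly the true joint law while accessing $A_i$ only through $A_i+Z/\mu$, for an independent GOE matrix $Z$, and through products with vectors of $\mathcal V_t$ at call $t$.*

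### 3.2 Persistent and Fresh Hardness

Let $\mathrm{soft}(\mathcal V)$ be the number of eigenvalues below $\delta^2$ of the quadratic form $u\mapsto\mathrm{dist}(u,\mathcal V)^2$ on $\ker G_0$. It counts the null directions of $G_0$ that $\mathcal V$ nearly contains. If $\mathcal U_*$ is the span of the corresponding eigenvectors, then
$$\mathrm{dist}(u,\mathcal U_*)\le\mathrm{dist}(u,\mathcal V)/\delta\qquad\text{for all }u\in\ker G_0.\tag{5}$$

**Lemma 3 (Persistent layer).** *For every player and every $s>0$,*
$$\Pr\Big[\|G_0\|\le3,\ \dim\mathcal V\le b/4,\ \mathrm{soft}(\mathcal V)>C(s+n\sqrt{\lambda_1})\Big]\le e^{C\Lambda-bs/16}.$$

Let $\mathcal K_i=\ker G_0\cap\ker G_i$, which has dimension $k$ almost surely. The next lemma says that, up to logarithms, each direction of $\mathcal K_i$ costs $1/\eta$ null directions of $G_0$.

**Lemma 4 (Fresh layer).** *Fix $i\ge1$, and condition on $R$ and all $(G_j,Z_j,Z_j')$ with $j\ne i$. Suppose a player is chosen after at most $K^{3/2}$ adaptive products with $A_i$. The probability that both of the following hold is $o(1)$:*

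- *$\|G_i\|\le3$, $\dim\mathcal V\le b/4$ and $\mathrm{soft}(\mathcal V)\le r$;*
- *there are $m/4$ vectors $y_a\in\mathcal K_i$ with $\sum_ay_ay_a^\top\preceq I$, $\|y_a\|\ge1/3$ and $\mathrm{dist}(y_a,\mathcal V)\le\Lambda^{-7}$.*

Call $a\in\{1,\dots,m\}$ a *mark*. Let $\Pi_i$ project onto $\Psi^{-1}\mathcal K_i$, and put
$$H_i=I+\kappa M_0+KM_i,\qquad B_i=\Psi(G_0^\top G_0+A_i)\Psi,\qquad y_{i,a}=\Psi\Pi_ie_a\in\mathcal K_i.$$

**Lemma 5 (Targets).** *There is a fixed polynomial $\pi$ of degree at most $\sqrt K$ such that, with $u_{i,a}=U\pi(B_i)e_a$, the following hold w.h.p. for all indices.*

*(a) $\|G_i\|\le3$, $\|R\|\le3$ and $0\preceq M_i\preceq CI$.*

*(b) $\|H_i^{-1}e_a-u_{i,a}\|\le\Lambda^{-14}$ and $\|Ju_{i,a}-y_{i,a}\|\le\nu$.*

*(c) $\|y_{i,a}\|\ge1/3$ and $\sum_ay_{i,a}y_{i,a}^\top\preceq I$.*

*(d) A subspace within distance $1/10$ of $y_{i,a}$ for $h\le r$ distinct pairs $(i,a)$ has dimension at least $ch$.*

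### 3.3 The Hard Function

We now force the algorithm to find $N$ targets in sequence. Take a complete binary tree with $N$ leaves at height $0$. The children of a node $\alpha$ are $\alpha0$ (left) and $\alpha1$ (right). The subtrees with $K$ leaves are called *periods* and are numbered $1,\dots,N/K$.

The variables are $x\in\mathbb R^{2n}$ and, for each height, a left and a right *register* of dimension $\lfloor d/(6\Lambda)\rfloor$. Any remaining coordinates are unused. A node $\alpha$ of height $h$ uses the register $z_\alpha$ of its height and side, with the root counted as right. It has an independent uniform unit *key* $v_\alpha$, and we put $w_\alpha=2^{-h}z_\alpha-v_\alpha$.

Fix a smooth nonincreasing $\varphi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\psi_s(w)=\int_{\|w\|}^\infty\tau\varphi(\tau/s)\,d\tau$. Define a wide well, a narrow well and a switch by
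$$W_\alpha=40\cdot2^h\psi_2(w_\alpha),\qquad L_\alpha=40\cdot2^h\psi_{1/8}(w_\alpha),\qquad\beta_\alpha=\varphi(16\|w_\alpha\|).$$

Split the marks into $K$ equal blocks. The $j$-th leaf $\alpha$ of period $i$ receives an independent uniform mark $a$ from block $j$, and has target $u_\alpha=u_{i,a}$. It also receives $\Gamma_\alpha\in\mathbb R^{g\times2n}$ with independent $N(0,1/g)$ entries. Its *center* $c_\alpha$ is $\Gamma_\alpha u_\alpha$ rounded to $\nu\mathbb Z^g$. Set
$$P_\alpha=2\Lambda^{14}+x_a\,\varphi(|x_a|/\Lambda^{14})+\varphi(\|\Gamma_\alpha x-c_\alpha\|/\omega)\,W_\alpha.$$
The last summand is the *gate* of $\alpha$. For an internal node of height $h$, with $E_h=(h+1)2^h\Lambda^{30}$, set
$$P_\alpha=L_{\alpha0}+(1-\beta_{\alpha0})P_{\alpha0}+\beta_{\alpha0}\big(E_{h-1}+P_{\alpha1}+\beta_{\alpha1}W_\alpha\big).\tag{6}$$
At the root of period $i$, add to (6) the *period term*
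$$K\Lambda^{29}-\frac K2\,\hat x^\top M_i\hat x,\qquad\text{where }\ \hat x=\frac x{\|x\|}\int_0^{\|x\|}\varphi(\tau/K)\,d\tau.$$
Note that $\hat x=x$ for $\|x\|\le K$. Finally, with $h(z)$ the height of register $z$, let
$$F=\tfrac12x^\top(I+\kappa M_0)x+\sum_z2^{-h(z)-1}\|z\|^2-P_{\rm root}.$$

We use three terms for a point of $\mathbb R^d$.

- It *hits* $\alpha$ if $\|w_\alpha\|\le1/4$.
- It *reaches* $\alpha$ if it hits the left sibling of every right child on the path from the root to $\alpha$.
- It *triggers* $\alpha$ if it reaches $\alpha$ and either hits both children of $\alpha$ or, when $\alpha$ is a leaf, satisfies $\|\Gamma_\alpha x-c_\alpha\|\le2\omega$.

**Lemma 6.** *There is an absolute constant $c_1$ such that the following holds w.h.p. We have $F(0)\le0$ and $F\ge-\Lambda^{c_1}N$. The gradient of $F$ is $\Lambda^{c_1}\kappa$-Lipschitz and its Hessian is $\Lambda^{c_1}$-Lipschitz. Every point with $\|\nabla F\|\le\Lambda^{-14}$ hits the root.*

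### 3.4 Main Results

**Theorem 1.** *There is an absolute constant $C_0$ such that, under (2), every $S$-bit algorithm that finds an $\epsilon$-FOSP from function values makes at least*
$$\Lambda^{-C_0}\cdot\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\cdot d\cdot\min\Big\{\frac{\ell^{1/2}}{(\rho\epsilon)^{1/4}},\ \frac{d^{5/3}}{S^{2/3}}\Big\}$$
*queries in the worst case. The same bound therefore holds for finding an $\epsilon$-SOSP.*

**Theorem 2.** *If each query returns both $f(x)$ and $\nabla f(x)$, Theorem 1 holds with the bound divided by $d$.*

**Proof outline.** A fast algorithm finishes some period in far fewer than $d^2$ queries. Rerunning it with all possible marks gives a player that finds $m/4$ targets. This player starts with $S$ bits about $G_0$, so Lemma 3 limits it to $r$ null directions of $G_0$. It starts with no information about the fresh matrix, so Lemma 4 gives a contradiction. The algorithm could also try to use earlier leaves as external memory. The random projections $\Gamma_\alpha$ prevent this, because a gate reveals fewer bits than a null direction is worth.

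A standard Chebyshev method attains the rate of Zhang & Gu (2023) in the bit model. We include it so that the upper and lower bounds refer to the same model.

**Proposition 1.** *An $O(d\Lambda)$-bit algorithm finds an $\epsilon$-SOSP with $O(d\mathscr N\sqrt\kappa\,\Lambda)$ function values.*

**Corollary 1.** *Let $\ell=\rho=\Delta=1$ and $\epsilon=d^{-a}$, with $a>0$ fixed.*

*(a) If $Cd\Lambda\le S\le\min\{d^{5/2}\epsilon^{3/8},d^2\Lambda^{-C_0}\}$, the optimal number of function values for finding an SOSP is $\tilde\Theta(d\epsilon^{-7/4})$.*

*(b) If $a>4/3$, finding an FOSP with $\tilde O(d^{4/3}\epsilon^{-3/2})$ values, or with $\tilde O(d^{1/3}\epsilon^{-3/2})$ gradients, requires $\tilde\Omega(d^2)$ bits.*

**Remark 1.** With $\tilde O(d)$ bits and $\epsilon\le d^{-4}$, Theorem 1 gives $\tilde\Omega(d^2\epsilon^{-3/2})$. This is the cost of estimating a complete Hessian at every step of a cubic Newton method.

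## 4 Conclusion

The accelerated gradient-free rate is optimal for low-memory methods well beyond the accuracy at which matrix-based methods overtake it. Matching the fastest of those methods requires nearly as much memory as a Hessian. We do not prove a matching upper bound for the branch $d^{8/3}S^{-2/3}\epsilon^{-3/2}$, and we have not optimized the logarithmic factors.

# Appendix

## A Auxiliary Lemmas

We use Gaussian concentration and the following bound of Davidson & Szarek (2001). For $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie within $\sqrt{a'}+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$. The upper bound persists for independent centered Gaussian rows of smaller covariance.

**Lemma 7.** *Let $X$ be $a\times q$ with independent $N(0,1/n)$ entries, where $8\mid a$ and $q\le a/4$. With $\tau=\frac14\sqrt{a/n}$, we have $\Pr[\mathcal D_\tau(X)\ge s]\le(q+1)e^{-as/4}$.*

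*Proof.* Rescale to unit variance and put $h=a/8$. Let $t_1\ge t_2\ge\cdots$ be the eigenvalues of $A=(X^\top X)^{-1}$, and let $O$ be an independent standard Gaussian $q\times j$ matrix. We estimate $\mathbb E\det(O^\top AO)^h$ in two ways.

Keep only the top $j$ eigendirections of $A$, and use $\mathbb E(\chi_1^2)^h\ge(2h/e)^h$. This gives the lower bound $(2h/e)^{hj}\,\mathbb E(t_1\cdots t_j)^h$.

By rotation invariance, the determinant is distributed as $\prod_{l=1}^j\chi^2_{q-l+1}/\chi^2_{a-q+l}$ with independent factors. This gives the upper bound $\big((q+2h)/(a-q-2h)\big)^{hj}\le1$.

Hence $\mathbb E(\tau^{2j}t_1\cdots t_j)^h\le(e/4)^{hj}\le1$. Summing over $0\le j\le q$ gives $\mathbb Ee^{2h\mathcal D_\tau(X)}\le q+1$. Apply Markov's inequality. □

**Lemma 8.** *Let $(A_{ut})_{u,t\le T}$ be a block matrix whose corners $(A_{ut})_{u\ge t_0,\,t\le t_0}$ all have norm at most $1$. Its lower triangular part has norm at most $2+\log_2T$.*

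*Proof.* Dyadic subdivision splits the triangle into the diagonal and $\lceil\log_2T\rceil$ layers. The rectangles of one layer occupy disjoint rows and columns, and each lies inside a corner. □

**Lemma 9.** *Suppose $\det(A-\theta B)$ is a nonzero constant for $\theta\in\mathbb C$, and $\|B\|\le\tau/12$. Then $\mathcal D_{\tau/20}(A-B)\le3\mathcal D_\tau(A)$.*

*Proof.* Work in singular bases of $A$, and separate off the $j$ singular values below $\tau/e$. For $|\theta|\le2$, the other diagonal block of $A-\theta B$ has singular values at least $\tau/5$. Its $j\times j$ Schur complement $X(\theta)$ is analytic and invertible, with
$$\|X(\theta)\|\le\tau/e+\tau/6+5\tau/36<\tau.$$
Thus $\mathcal D_\tau(X(\theta))=\log(\tau^j/|\det X(\theta)|)$ is nonnegative and harmonic. Harnack's inequality gives $\mathcal D_\tau(X(1))\le3\mathcal D_\tau(A)$. The two triangular factors in the block elimination have inverses of norm at most $2$, which proves the claim. □

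**Proof of Lemma 1.** Condition on $G$ with $\|G\|\le3$, and let $\Theta=\frac n2\langle Y-[Y],G^\top DG\rangle$. Then $d\mathbb P/d\mathbb Q=e^\Theta\,\mathbb E_{\mathbb P}e^{-\Theta}$, and
$$|\Theta|\le\frac n2\max_{j\ge0}\sum_{l\le j}(\sigma_l(Z)-3).$$
The sum of the top $j$ singular values of $Z$ is $\sqrt j$-Lipschitz in Frobenius norm and has mean at most $9j/4$. Gaussian concentration gives $\mathbb E_{\mathbb P}e^{|\Theta|}\le\sum_{j\ge0}e^{-nj/8}\le2$. Hence $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le4$, and Cauchy–Schwarz finishes the proof. □

## B Proof of the Simulation Lemma

The first lemma is an approximate version of the theorem of Flanders (1962) on spaces of low-rank matrices.

**Lemma 10.** *Let $A$ be a linear map from a Euclidean space of dimension at most $T$ to symmetric matrices, with $\mathrm{tail}_s(A(X))\le\|X\|$ for all $X$. There is a projector $P$ of corank at most $Cs\Lambda$ with $\|PA(X)P\|_F\le C\sqrt\Lambda\,\|X\|$ for all $X$.*

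*Proof.* Let $A^1,\dots,A^j$ be the images of an orthonormal basis. Put $\tau^2=j/s$ and $B=\sum_t\xi_tA^t$, with independent standard complex Gaussians $\xi_t$. Define
$$u=\mathrm{tr}\big[(\tau^2+B^*B)^{-1}B^*B\big],\qquad v=\tau^2\sum_t\mathrm{tr}\big[(\tau^2+B^*B)^{-1}A^t(\tau^2+BB^*)^{-1}A^t\big].$$
For $\phi=\log\det(\tau^2+B^*B)$ we have $u=\sum_t\xi_t\partial_t\phi$ and $v=\sum_t\bar\partial_t\partial_t\phi$. Integration by parts gives $\mathbb Ev=\mathbb Eu$. Applying the hypothesis to real and imaginary parts gives $\mathrm{tail}_{2s}(B)\le\|\xi\|$, so $\mathbb Eu\le3s$.

Choose $\xi$ with $u+v\le6s$. At most $12s$ singular values of $B$ exceed $\tau$. Let $P$ annihilate exactly the span of the real and imaginary parts of their left and right singular vectors. Then $P$ has corank at most $48s$, and
$$\sum_t\|PA^tP\|_F^2\le4\tau^2v\le24j.$$
Thus $\|PA(X)P\|_F^2\le48\|X\|^2$ on a subspace of dimension at least $j/2$. Repeat on its orthogonal complement. After $O(\Lambda)$ rounds, intersect the ranges of the projectors and apply Cauchy–Schwarz. □

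**Lemma 11.** *Let $\mathcal B_1\subseteq\mathcal B_2\subseteq\cdots$ be sets of symmetric matrices of size at most $n$ and Frobenius norm at most $\nu^{-2}$, and let $h\ge1$. There is an online rule producing decreasing projectors $P_t$ with $\|P_tAP_t\|_F\le4h\sqrt\Lambda$ on $\mathcal B_t$. If some projector $P_*$ of corank $s$ has $\|P_*AP_*\|_F\le h$ on all the sets, then every $P_t$ has corank at most $Cs\Lambda^2$.*

*Proof.* Start with $P=I$. While some $A\in\mathcal B_t$ violates the bound, put $\tilde A=PAP$. Since $\sum_{j\le n}1/j\le\Lambda$, there is a $j$ with $j\sigma_j(\tilde A)^2\ge\|\tilde A\|_F^2/\Lambda$. Let $E$ project onto $j$ eigenvectors of $\tilde A$ with the largest absolute eigenvalues, and replace $P$ by $P-E$.

For the analysis, write $I-P_*=OO^\top$ with $O$ having $s$ orthonormal columns. Put
$$\Phi=\log\det(I+\nu^{-4}O^\top PO)\in[0,9s\Lambda],\qquad\Pi=PO(\nu^4I+O^\top PO)^{-1}O^\top P.$$
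Then $0\preceq\Pi\preceq I$ and $\|(I-\Pi)PO\|\le\nu^2/2$. The identity $A=P_*AP_*+OO^\top A+P_*AOO^\top$ gives $\|(I-\Pi)\tilde A(I-\Pi)\|_F\le h+1$. Bounding the trace norm of $E\tilde AE$ from both sides yields
$$\sqrt{j/\Lambda}\,\|\tilde A\|_F\le\sqrt j\,(h+1)+2\|\Pi E\|_F\|\tilde A\|_F.$$
Hence $\|\Pi E\|_F^2\ge j/(16\Lambda)$. The update lowers $\Phi$ by $-\log\det(I-E\Pi E)\ge\mathrm{tr}(E\Pi)\ge j/(16\Lambda)$. Sum over the updates. □

**Proof of Lemma 2.** Let $\mathcal X_t$ be the span of $xx^\top$ over the first $t$ calls, and put
$$\|X\|_R^2=\|R^\top XR\|_F^2+\nu^2\|X\|_F^2.$$
Apply Lemma 11 to $\mathcal B_t=\{JXJ^\top:X\in\mathcal X_t,\ \|X\|_R\le1\}$ with $h=C\sqrt\Lambda$, and set $\mathcal V_t=\ker P_t$. Then
$$\|P_tJXJ^\top P_t\|_F\le C\Lambda\|X\|_R\qquad(X\in\mathcal X_t).\tag{7}$$
Taking $X=xx^\top$ proves (a).

*Part (b).* First fix a symmetric $X$ and an integer $s\le n/32$. Delete the first $m$ rows and columns of $X$ to get $X'$. Split the nonzero rows of $R$ into two blocks $R_1,R_2$ of $n/2$ columns each.

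Restrict $R_1^\top$ to the top $n/8$ left singular vectors of $X'$. By Lemma 7, all but $s$ of its singular values exceed $c$, except with probability $ne^{-ns/8}$. Thus $\sigma_j(R_1^\top X')\ge c\,\sigma_{j+s}(X')$ for $j+s\le n/8$. The same argument with $R_2$ gives $\sigma_j(R_1^\top X'R_2)\ge c^2\sigma_{j+2s}(X')$ for $j\le n/16$. Hence
$$\mathrm{tail}_{2s+2m}(X)\le C\|X\|_R.\tag{8}$$
Now fix a subspace of dimension at most $T$ and take a $\nu$-net of its Frobenius unit sphere. The probability that $\|R\|\le3$ and (8), with a larger constant, fails somewhere on this subspace is at most $e^{C\Lambda T-ns/8}$.

To handle adaptivity, view a player's calls as linear functionals of $(M_i)_i$. Pad them to exactly $T$ independent calls and orthonormalize. Given everything except the $Z_i'$, the answer vector in $\mathbb R^T$ has density at most $(\sqrt n/\nu)^T$. On the event in Lemma 5(a), it lies in $[-C\sqrt n,C\sqrt n]^T$. It also determines $\mathcal X_T$. Integrating the fixed-subspace bound over this cube loses only another factor $e^{C\Lambda T}$.

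Take $s=\lceil C\Lambda T/n\rceil$ with $C$ large. Then w.h.p. (8) holds on $\mathcal X_T$ for all the players. Since $\|J\|\le1$, Lemmas 10 and 11 give $\dim\mathcal V\le C(s+m)\Lambda^3\le Cn\Lambda^{-11}\le b/4$.

*Part (c).* Orthonormalize the calls to $M_i$ in $\|\cdot\|_R$, obtaining matrices $X_t$. Up to known terms, the true answers are $\zeta\langle JX_tJ^\top,A_i\rangle$ plus independent $N(0,2/n)$ noises.

Put $\tilde X_t=P_tJX_tJ^\top P_t$. The maps $A\mapsto P_tAP_t$ are nested orthogonal projections. By (7) and Lemma 8, the map $(a_t)\mapsto\sum_ta_t\tilde X_t$ has norm at most $C\Lambda^2<\mu/\zeta$. Successive Cholesky steps therefore give vectors $q_t$, computed at call $t$, such that the pairs $(\zeta\tilde X_t/\mu,\,q_t)$ are orthonormal. With a private vector $\xi\sim N(0,2I/n)$, the simulator answers
$$\zeta\langle JX_tJ^\top-\tilde X_t,A_i\rangle+\zeta\langle\tilde X_t,A_i+Z/\mu\rangle+\langle q_t,\xi\rangle.$$
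The first term needs only $A_i(I-P_t)$. The noises are coordinates of $(Z,\xi)$ in adaptively chosen orthonormal directions, so they are independent $N(0,2/n)$. □

## C Proof of the Persistent and Fresh Layer Lemmas

### C.1 Proof of Lemma 3

Condition on $R$ and all $M_i$ with $i\ge1$, and write $G=G_0$. By Lemma 2(c), we may consider a procedure that sees $Y$ and multiplies $G^\top DG$ by adaptive orthonormal vectors $V=[v_1,\dots,v_q]$. Stop or pad it so that $q=b/4$. By Lemma 1, it suffices to prove the bound $e^{C\Lambda-bs/8}$ under $\mathbb Q$. A superscript $(j)$ denotes the $b$ rows of level $\lambda_j$.

*Step 1: extracting independent noise.* Under $\mathbb Q$, write $G=\bar G+\tilde G$, where $\tilde G$ has independent $N(0,1/n)$ entries and is independent of $(Y,\bar G)$. Given $(G,Y)$, the rows of $\bar G$ are Gaussian and independent of the procedure. A row of level $\lambda$ has covariance $\lambda[Y]/n$, and its mean is $\lambda[Y]$ applied to the corresponding row of $G$.

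Also draw an independent strictly upper triangular $q\times q$ matrix $\Theta$ with $N(0,1/n)$ entries. Whenever $\|G\|\le3$, the following has conditional probability at least $1/2$:
$$\|\bar G\|\le1,\qquad\|\Theta\|\le1,\qquad\|\bar G^{(j)}\|_F^2\le b\lambda_j\ \text{ for all }j.\tag{9}$$
We may therefore add (9) to the event at the cost of a factor $2$. From now on, condition on $(Y,\bar G)$.

Take the QR factorization $DGV=WA$, with $W=[w_1,\dots,w_q]$. At step $t$, reveal $\tilde Gv_t$ and then $\tilde G^\top w_t$. These determine the requested product. Given the revealed data, the part of $\tilde G$ orthogonal to the queried vectors on both sides is still Gaussian with the original variance. In particular, $A$ is almost surely invertible.

Let $B$ be the strictly upper triangular part of $W^\top\tilde GV-\Theta$. By Lemma 8, $\|B\|\le C\Lambda$ on our event. Column $t$ of $\Xi=GV-WB$ is $\bar Gv_t+\xi_t$, where
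$$\xi_t=\Big(I-\sum_{l<t}w_lw_l^\top\Big)\tilde Gv_t+\sum_{l<t}\Theta_{lt}w_l.$$
Given the past, $\xi_t\sim N(0,I/n)$.

Thus $\Xi^{(j)}$ is a Gaussian matrix plus a predictable shift of squared Frobenius norm at most $b\lambda_j$. Put $\tau=\frac14\sqrt{b/n}$. A Gaussian change of measure, Cauchy–Schwarz and Lemma 7 give
$$\Pr\big[\mathcal D_\tau(\Xi^{(j)})\ge s+4n\lambda_j\big]\le e^{nb\lambda_j/2}\sqrt{q+1}\;e^{-b(s+4n\lambda_j)/8}=\sqrt{q+1}\,e^{-bs/8}.$$
Exclude these events for all $j$. The rest of the proof is deterministic.

*Step 2: a bound on an interval.* Define $\phi(z)=\mathcal D_{\tau/20}(A/z-B)$. We have $W^{(j)}(A/\lambda_j-B)=\Xi^{(j)}$ and $\|W^{(j)}\|\le1$, so
$$\mathcal D_\tau(A/\lambda_j-B)\le s+4n\lambda_j.$$
The key identity is $\det(A-zB)=\det A$ for all $z\in\mathbb C$. It holds because $A$ is upper triangular and $B$ is strictly upper triangular.

For $\lambda\in[\lambda_1,1]$, take the nearest $\lambda_j\ge\lambda$. Apply Lemma 9 to $A/\lambda_j-B$ with the perturbation $(\lambda/\lambda_j-1)B$, whose norm is at most $C\Lambda^{-5}\le\tau/12$. This gives
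$$\phi(\lambda)\le3s+24n\lambda\qquad(\lambda_1\le\lambda\le1).\tag{10}$$

*Step 3: extension to the origin.* We use a Bernstein–Walsh argument. In terms of exterior powers,
$$\phi(z)=\max_{0\le l\le q}\log\Big\|{\textstyle\bigwedge^l}\big(\tfrac\tau{20}\,z(A-zB)^{-1}\big)\Big\|.$$
By Jacobi's formula for the minors of an inverse, all entries of these exterior powers are polynomials in $z$ of degree at most $q$.

Put $z(w)=\lambda_1-(1-\lambda_1)(1-w)^2/(4w)$. Then $\phi(z(w))+q\log|w|$ is subharmonic on the unit disc. On its boundary, $z(w)=\lambda_1+(1-\lambda_1)(1-\mathrm{Re}\,w)/2$. By (10) and the maximum principle,
$$\phi(z(w))\le3s+24n\lambda_1+12n(1-\mathrm{Re}\,w)+q\log(1/|w|)\qquad(|w|\le1).$$
Each $z$ with $|z|=\lambda_1$ has a preimage in the disc with $|1-w|\le3\sqrt{\lambda_1}$. Hence $\phi(z)\le s_*:=3s+Cn\sqrt{\lambda_1}$ on that circle. The subharmonic function $\mathcal D_{\tau\lambda_1/20}(A-zB)$ agrees with $\phi$ there. Therefore $\mathcal D_{\tau\lambda_1/20}(A)\le s_*$.

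*Step 4: counting null directions.* Since $\lambda_1=\Lambda^6\lambda_0$, all but $s_*$ singular values of $\lambda_0A^{-1}B$ are at most $1$. Moreover,
$$\Xi^{(0)}=G^{(0)}V\,(I-\lambda_0A^{-1}B),$$
and all but $s+4n\lambda_0$ singular values of $\Xi^{(0)}$ are at least $\tau/e$. So all but $C(s+n\sqrt{\lambda_1})$ singular values of $G^{(0)}V$ are at least $\tau/(2e)>4\delta$.

On the other hand, project $\mathcal U_*$ onto the span of $V$. This gives a subspace of dimension $\mathrm{soft}(\mathcal V)$ on which $\|Gv\|\le4\delta\|v\|$. The lemma follows. □

### C.2 Proof of Lemma 4

By Lemmas 2(c) and 1, we may work under $\mathbb Q$ with a procedure that sees $Y$ and makes at most $K^{3/2}+b/4\le n/10$ independent products with $A_i$. Let $V_t$ be the span of the first $t$ queried vectors, and let $W_t=G_iV_t$. The history $\mathcal H_t$ contains $Y$, the procedure's randomness, and the restrictions of $G_i$ to $V_t$ and of $G_i^\top$ to $W_t$.

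*Step 1: unexplored directions.* We claim that every $\mathcal H_t$-measurable $z\perp V_t$ satisfies
$$\mathbb E\big[\|P_{\mathcal K_i}z\|^2\mid\mathcal H_t\big]\le4\eta\|z\|^2.\tag{11}$$
Write $G_i=\tilde G\Sigma^{1/2}$, where $\Sigma=(I-[Y])^{-1}$ lies between $I$ and $2I$. Put
$$\Phi=(I-P_{\Sigma^{1/2}V_t})\Sigma^{1/2},\qquad\mathcal L=\ker G_0\cap(G_i^\top W_t)^\perp.$$
The space $\mathcal L$ is known from $\mathcal H_t$ and has dimension $n-p-t$. Given $\mathcal H_t$, the $n-p-k-t$ rows of $G_i$ orthogonal to $W_t$ form an independent Gaussian matrix multiplied by $\Phi$. Hence $\Phi\mathcal K_i$ is a uniformly random subspace of $\Phi\mathcal L$ of dimension at most $k$, while $\dim\Phi\mathcal L\ge n/2$. Since $\langle z,y\rangle=\langle\Sigma^{-1/2}z,\Phi y\rangle$ and $\|\Phi\|^2\le2$, (11) follows.

*Step 2: charging only the null directions.* Apply Lemma 11 inside $\ker G_0$, with $h=1$ and
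$$\mathcal B_t=\{uu^\top:u\in\ker G_0,\ \mathrm{dist}(u,V_t)/\delta+\nu\|u\|\le1\}.$$
It gives increasing subspaces $\mathcal U_t\subseteq\ker G_0$, with $\mathcal U_0=\{0\}$, such that
$$\mathrm{dist}(u,\mathcal U_t)\le2\Lambda^{1/4}\big(\mathrm{dist}(u,V_t)/\delta+\nu\|u\|\big)\qquad(u\in\ker G_0).\tag{12}$$
A unit vector $z\perp\mathcal U_{t-1}$ added at step $t$ is $\mathcal H_{t-1}$-measurable, because $V_t$ is. By (12) at time $t-1$ and duality, $z$ acts on $\ker G_0$ as $z_1+z_2$, where
$$z_1\perp V_{t-1},\qquad\|z_1\|\le2\Lambda^{1/4}/\delta,\qquad\|z_2\|\le2\Lambda^{1/4}\nu.$$
Thus (11) gives $\mathbb E[\|P_{\mathcal K_i}z\|^2\mid\mathcal H_{t-1}]\le C\Lambda^{21/2}\eta$.

Let $X$ be the sum of $\|P_{\mathcal K_i}z\|^2$ over the first $Cr\Lambda^2$ orthonormal vectors added. Then $\mathbb EX\le C\Lambda^{25/2}\eta r=o(m)$.

*Step 3.* On the event in the lemma, the final span $V$ has $\mathrm{soft}(V)\le r+K^{3/2}\le2r$ by interlacing. By (5) and Lemma 11, the final subspace $\mathcal U$ has dimension at most $Cr\Lambda^2$. By (12), each $y_a$ is within $o(1)$ of $\mathcal U$. Therefore
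$$X=\mathrm{tr}(P_{\mathcal K_i}P_{\mathcal U})\ge\sum_a\|P_{\mathcal U}y_a\|^2\ge m/40.$$
Markov's inequality finishes the proof. □

### C.3 Proof of Lemma 5

Part (a) follows from the Gaussian norm bounds. Since $k^2/n\ge n^{1/3}$ and $N\le e^\Lambda$, the singular value estimates below hold for all periods simultaneously.

*Part (b).* Let $\mathcal L$ consist of the vectors in $\ker G_0$ whose first $m$ coordinates vanish, so that $\dim\mathcal L=n-p-m$. In the decomposition $G_0=\tilde G+\bar G$ we have $\|\bar G\|\le0.4$ w.h.p. Hence the last $n-m$ columns of $G_0$ have smallest singular value at least $1/2$.

The restriction of $G_i$ to $\mathcal L$ has $n-p-k$ rows. Given the mixing variable $Y$, these are independent Gaussian rows with a common covariance that is at least $I/n$. Its smallest singular value is therefore at least $\eta/4$.

Block elimination now shows that the last $n-m$ columns of $\binom{G_0}{G_i}$ have smallest singular value at least $c\eta$. So the nonzero eigenvalues of $B_i$ lie in $[c\eta^2,18]$. A rescaled Chebyshev polynomial of degree $C\Lambda/\eta\le\sqrt K$ gives $\|\pi(B_i)-\Pi_i\|\le\nu$.

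Up to an error $C\kappa\nu$, the matrix $H_i$ preserves the range of $U$ and acts there as $I+\zeta\Psi(\kappa A_0+KA_i)\Psi$. The second summand dominates $\zeta KB_i$ and has the same kernel. Since $\zeta K\eta^2\ge\Lambda^{15}$, part (b) follows.

*Part (c).* The second assertion holds because $\|\Psi\Pi_i\|\le1$. For the first we follow Wu et al. (2026). The space $\mathcal K_i$ is uniformly distributed, so the leading $m\times m$ block $X$ of its projector has eigenvalues $(1+o(1))\eta$. The leading block of $\Pi_i$ is $X'=X(\eta I+(1-\eta)X)^{-1}$, with eigenvalues $\frac12+o(1)$. The last $n-m$ coordinates of $\Pi_ie_a$ therefore have squared norm $(X'-X'^2)_{aa}=\frac14-o(1)$.

*Part (d).* The first $m$ coordinates of $y_{i,a}$ have norm at most $\sqrt\eta$. Hence $\hat y_{i,a}=P_{\mathcal L}y_{i,a}$ is within $C\sqrt\eta$ of $y_{i,a}$. Given $G_0$, these vectors have uniform directions in $\mathcal L$ and are independent across periods. So w.h.p. all squared inner products across periods are at most $C\Lambda/n$.

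Together with (c), this shows that the Gram matrix of any $h\le r$ of them has squared Frobenius norm at most $2h$. For a subspace $\mathcal U$ as in (d),
$$h/20\le\sum\|P_{\mathcal U}\hat y_{i,a}\|^2\le\sqrt{2h\dim\mathcal U}.\qquad\square$$

## D Proof of Lemma 6

Assume the conclusions of Lemma 5 and $\|\Gamma_\alpha\|\le2\Lambda^5$ for all leaves. Both hold w.h.p.

*Values and derivatives.* By induction, $P_\alpha\le E_h$ everywhere, and $P_\alpha\ge0$ when $\|x\|\le\Lambda^{14}$. This gives the bounds on the values of $F$.

Let $a_h^{(j)}$ be the largest supremum norm of $\nabla^jP_\alpha$ at height $h$. Put $K_h=K$ if $2^h\ge K$, and $K_h=0$ otherwise. Then $a_h^{(0)}\le E_h+CK_h^3$ and $a_0^{(j)}\le\Lambda^{O(1)}$. In (6), the children are combined with weights that sum to one. So for $j=1,2,3$,
$$a_h^{(j)}\le a_{h-1}^{(j)}+C\sum_{l<j}2^{-h(j-l)}a_{h-1}^{(l)}+C2^{-hj}E_h+CK^{3-j}\mathbf 1_{2^h=K}.$$
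There are $O(\Lambda)$ heights, and $K_h\le2^h$. We obtain in turn $a_h^{(1)}\le\Lambda^{O(1)}(1+K_h^2)$, $a_h^{(2)}\le\Lambda^{O(1)}(1+K_h)$ and $a_h^{(3)}\le\Lambda^{O(1)}$. Since $K\le\kappa$, the smoothness bounds follow.

*Stationary points.* Fix a point with $\|\nabla F\|\le\Lambda^{-14}$. As a function of $x$, and up to a constant, $P_{\rm root}$ is a convex combination of leaf terms plus a convex combination of period terms. Leaf terms have $x$-gradient of norm at most $C\Lambda^{13}$, and period terms are radially nonincreasing. Thus $\langle x,\nabla_xF\rangle\ge\|x\|^2-C\Lambda^{13}\|x\|$, which gives $\|x\|<\Lambda^{14}$.

Call $\alpha$ *selected* if $P_\alpha$ enters $P_{\rm root}$ with coefficient $1$ throughout a neighborhood of the point. Suppose $\alpha$ is the root or a child of a selected node. Locally, $P_{\rm root}$ then depends on $z_\alpha$ only through $W_\alpha,L_\alpha,\beta_\alpha$. It is nondecreasing in each of them, because $0\le P\le E_h$ at height $h$. Each is a nonincreasing function of $\|w_\alpha\|$. Therefore
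$$\nabla_{z_\alpha}F=v_\alpha+(1+\theta)w_\alpha\ \text{ for some }\theta\ge0,\qquad\text{and so}\qquad\|w_\alpha\|\le\frac2{1+\theta}.$$
We get $\theta\ge40$, and hence $\|w_\alpha\|<1/16$, in either of two cases:

1. $W_\alpha$ has coefficient $1$;
2. $\alpha$ is a left child and $\|w_\alpha\|\le1/8$.

We show by induction on height that every selected node has $\|w_\alpha\|<1/16$. Since the root is selected, this proves the lemma.

At a selected leaf of period $i$ with mark $a$,
$$\nabla_xF=H_ix-e_a+\theta'\,\Gamma_\alpha^\top(\Gamma_\alpha x-c_\alpha)\qquad\text{with }\theta'\ge0.$$
Put $x^\circ=H_i^{-1}(e_a+\nabla_xF)$. Then $x$ minimizes $x'\mapsto(x'-x^\circ)^\top H_i(x'-x^\circ)+\theta'\|\Gamma_\alpha x'-c_\alpha\|^2$. By Lemma 5(b), $\|\Gamma_\alpha x-c_\alpha\|\le\|\Gamma_\alpha x^\circ-c_\alpha\|<\omega$. So case 1 applies.

Now let $\alpha$ be a selected internal node. If $\|w_{\alpha0}\|>1/8$, then $\alpha0$ is selected, contradicting the induction hypothesis. So case 2 gives $\|w_{\alpha0}\|<1/16$, and $\alpha1$ is selected. By induction $\beta_{\alpha1}=1$, and case 1 applies to $\alpha$. □

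## E Proof of Main Results

### E.1 Proof of Theorem 1

Put $\gamma=\Lambda^{c_1+14}\sqrt{\epsilon/\rho}$ and $f(\cdot)=\epsilon\gamma\Lambda^{14}F(\cdot/\gamma)$. Let $N$ be the largest power of two not exceeding $\Lambda^{-2c_1-28}\mathscr N$. By (2), $N\ge K$. By Lemma 6, w.h.p. $f\in\mathcal F$ and each of its $\epsilon$-FOSPs corresponds to a point that hits the root.

Let $t=\lfloor T/(m\Lambda^2)\rfloor$. Suppose the algorithm makes at most $Nt/10$ queries, counting its output as a query. By (3), it suffices to derive a contradiction. Fix its seed so that it hits the root with probability at least $2/3-o(1)$ over $F$.

The recursion (6) gives three locality properties, each valid in a neighborhood of a query.

- If the query does not reach $\alpha$, then $P_\alpha$ has coefficient zero.
- If it does not trigger a leaf, that leaf's gate can be deleted.
- If it neither hits nor triggers $\alpha$, then $W_\alpha,L_\alpha,\beta_\alpha$ can be set to zero.

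*Step 1: the order of progress.* Run the algorithm with $W_\alpha=L_\alpha=\beta_\alpha=0$. Its queries are independent of $v_\alpha$. They agree with the true queries up to and including the first one that hits or triggers $\alpha$. A fixed point hits $\alpha$ with probability at most $e^{-cd/\Lambda}$. So w.h.p. no node is hit unless an earlier query has triggered it.

Call a trigger of a leaf *false* if $\|x-u_\alpha\|>5\omega$. For $x$ independent of $\Gamma_\alpha$, a false trigger has probability at most $e^{-cg}$. The same comparison, with the gate deleted, shows that w.h.p. no first trigger is false.

The *interval* of a node runs from the first query that reaches it until just before the first query that hits it. In a successful run with the properties above, the intervals of two siblings are disjoint and lie in the interval of their parent. The interval of a leaf contains its first trigger.

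At least nine tenths of the periods then have intervals of length at most $Kt$. Hence there is a fixed period $i$ for which all of this holds with probability at least $0.58$. On that event, at least $0.9K$ of its leaves have intervals of length at most $10t$.

*Step 2: the forking experiment.* Start from the state and step number at which the algorithm first reaches period $i$, and run it for $Kt$ queries. (If the period is never reached, do nothing.) When this run first reaches a leaf $\alpha$ of the period, save the state before that query is answered. For each mark $a$ in the block of $\alpha$, make a separate run of $10t$ queries from the saved state. In that run, $\alpha$ has mark $a$ and its gate is deleted. Call $a$ *solved* if the $x$-part of one of these queries is within $5\omega$ of $u_{i,a}$.

The forks at $\alpha$ are independent of its true mark. The fork with the true mark follows the true run through the first trigger of $\alpha$. So the expected number of solved marks is at least $(m/K)\cdot0.58\cdot0.9K\ge m/2$. Consequently,
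$$\Pr[\text{at least }m/4\text{ marks are solved}]\ge1/3.\tag{13}$$

The experiment makes at most $11mt$ queries. W.h.p. distinct keys are more than $1/2$ apart, so a query hits at most one key per register and reaches $O(\Lambda)$ periods. Given the keys, marks and gate data, a query is answered by one call to $M_0$ and one call for each reached period. Thus at most $T$ calls are needed. We truncate all players below at $T$ calls.

By Lemmas 2(a) and 5, every player satisfies
$$\text{a called }x\text{ has }\|x-u_{j,a}\|\le5\omega\quad\Longrightarrow\quad\mathrm{dist}(y_{j,a},\mathcal V)\le\Lambda^{-7}.\tag{14}$$

*Step 3: the experiment has few null directions.* A *script* consists of an initial state, a step number, and at most $r$ leaves with proposed centers in $\nu\mathbb Z^g$ of norm at most $\Lambda^6$. Its player runs the experiment with these centers and with all other gates deleted. There are at most $e^{S'}$ scripts, where $S'=C(S+rg\Lambda)\le T$.

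Condition on the keys, the marks and the matrices $\Gamma_\alpha$. These are independent of the matrices in (4), so the scripted players form a fixed family. Apply Lemma 2(b), and apply Lemma 3 with $s=32S'/b$ and a union bound. W.h.p. every scripted player has
$$\dim\mathcal V\le b/4,\qquad\mathrm{soft}(\mathcal V)\le C\big(S'/b+n\sqrt{\lambda_1}\big)\le Cr/\Lambda.\tag{15}$$

We claim that w.h.p. the experiment triggers fewer than $r$ distinct leaves, where deleted gates do not count. First we bound false triggers. Condition on everything except the matrices $\Gamma_\alpha$. Fix an initial state, a step number, and a proposed list of the first $r$ triggered leaves with their first trigger times. Simulate the experiment according to this list, exposing each listed $\Gamma_\alpha$ only at its listed time. The probability that the list is correct and at least half of its triggers are false is at most $2^re^{-cgr/2}$. There are at most $2^Se^{Cr\Lambda}$ choices, and $gr\ge\Lambda^2S$. So w.h.p. this happens for none of them.

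Now suppose the experiment triggers $r$ leaves. The script containing the first $r$ of them reproduces all queries through the one that triggers the $r$-th. At least $r/2$ of these triggers are not false. By (14) and (5), the corresponding vectors $y_{j,a}$ lie within $\Lambda^{-2}$ of that player's subspace $\mathcal U_*$. Lemma 5(d) gives $\mathrm{soft}(\mathcal V)\ge cr$, contradicting (15).

This proves the claim. Hence w.h.p. the entire experiment coincides with a scripted player and satisfies (15).

*Step 4: contradiction.* Condition instead on all the independent random objects except $(G_i,Z_i,Z_i')$. By locality, the state at which period $i$ is first reached is now fixed. The $K$ centers of this period can be computed with at most $K\deg\pi\le K^{3/2}$ products with $A_i$. So Lemma 4 applies to the experiment. Together with (14), (15) and Lemma 5(c), it shows that $m/4$ marks are solved only with probability $o(1)$. This contradicts (13). □

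### E.2 Proof of Theorem 2

The locality properties hold on neighborhoods, so they also apply to gradients. A gradient query additionally needs $M_0x$, and $M_jx$ for each reached period $j$. By polarization, each such product costs at most $4n$ further calls. The proof of Theorem 1 therefore applies with $t=\lfloor T/(nm\Lambda^2)\rfloor$. □

### E.3 Proof of Proposition 1

Rescale so that $\rho=\epsilon=1$. At the current point $x$, let $H=\nabla^2f(x)$. For any fixed $C$, finite differences compute $\nabla f(x)$ and products with $H$ to accuracy $e^{-C\Lambda}$, using $O(d)$ values and $O(\Lambda)$-bit numbers.

Put $A=I-(H+0.1I)/\kappa$ and draw a standard Gaussian vector $\xi$. Except with probability $e^{-9\Lambda}$, its norm is at most $e^{10\Lambda}$ and its component along a top eigenvector of $A$ has magnitude at least $e^{-10\Lambda}$.

Compute $w_j=\mathsf T_j(A)\xi$ by the Chebyshev recurrence for $j\le C\sqrt\kappa\Lambda$, stopping if $\|w_j\|\ge e^{20\Lambda}$. An error in one step is amplified by at most $(j+1)\max\{1,\|\mathsf T_j(A)\|\}\le(j+1)(1+e^{10\Lambda}\|w_j\|)$. Rounding errors are therefore negligible.

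If the recurrence stops early, the Rayleigh quotient of $H$ at $w_j$ is at most $-0.05$. One of the steps $\pm0.1w_j/\|w_j\|$ then lowers $f$ by an absolute constant.

Otherwise $H\succeq-0.2I$. Chebyshev iteration computes $s=-(H+0.5I)^{-1}\nabla f(x)$ to negligible error in $O(\sqrt\kappa\Lambda)$ products, again with polynomial error amplification. If $\|s\|\le0.1$, Taylor's theorem shows that $x+s$ is an SOSP, and we output it. If not, the step $0.1s/\|s\|$ lowers $f$ by at least $0.003$.

There are $O(\mathscr N)$ rounds, and only a constant number of vectors is stored. A union bound over the rounds finishes the proof. □

Corollary 1 follows by substituting $\kappa=\epsilon^{-1/2}$ and $\mathscr N=\epsilon^{-3/2}$ in Theorems 1 and 2 and Proposition 1.
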